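# A short proof of the limit theorems for weighted $L_2$ norms of the empirical quantile process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the four limit laws found by del Barrio, Giné and Utzet for the squared $L_2$ norm of the empirical quantile process. As in their work, the density satisfies the Csörgő–Révész condition. The two limits of chi-square type require integrability and end-point conditions on the weight. The normal and heavy-tailed limits concern unit weight and a regularly varying density-quantile function. The order statistics are read off from the successive drawdowns of one Brownian motion. A variance computation then compares the quantile process, one point at a time, with a fixed Brownian bridge, and this single estimate serves in all four cases. No strong approximation theorem is used, nor any central limit theorem for martingales or Hilbert spaces. In the first three cases we also obtain the null distribution of the Wasserstein test statistics.

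*Keywords:* Brownian bridge; quantile process; Rényi representation; Skorokhod embedding; Wasserstein distance

## 1. Introduction

Consider $n$ independent observations from a distribution function $F$ with density $f$ and quantile function $Q=F^{-1}$. For $0<t<1$, let $F_n^{-1}(t)$ be the order statistic of rank $\lceil nt\rceil$. The quantile process is
$$v_n(t)=\sqrt n\,\big(F_n^{-1}(t)-Q(t)\big).$$
Fix an integrable weight $w\ge0$ on $(0,1)$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(w)=L_2((0,1),w(t)\,dt)$. Then $\|v_n\|^2/n$ is the squared weighted Wasserstein distance between the sample and $F$.

The limit laws of $\|v_n\|^2$ were determined by del Barrio, Giné and Utzet (2005), cited below as DGU. Our purpose is to give a simpler proof of their main result, Theorem 4.6, and of its heavy-tailed complement, Theorem 4.7.

### 1.1. The four limit laws

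Put $\rho(t)=t(1-t)$, $g=f\circ Q$ and $q=Q'=1/g$. **Throughout the paper**, $f$ is positive and differentiable on the interval $\{0<F<1\}$ and satisfies the condition of Csörgő and Révész (1978),
$$r:=\sup_{0<t<1}\frac{\rho(t)\,|f'(Q(t))|}{f^2(Q(t))}=\sup_{0<t<1}\frac{\rho(t)|q'(t)|}{q(t)}<\infty. \tag{1.1}$$

Let $B$ be a Brownian bridge and let $\Lambda(t)=\log(t/(1-t))$, so that $\Lambda'=1/\rho$. The process $G=B/\sqrt\rho$ has unit variance and covariance
$$R(t,u)=\frac{t\wedge u-tu}{\sqrt{\rho(t)\rho(u)}}=e^{-|\Lambda(t)-\Lambda(u)|/2}. \tag{1.2}$$
Define the measure $m(dt)=\rho(t)q^2(t)w(t)\,dt$, and set
$$I_n=[1/n,1-1/n],\qquad b_n=m(I_n),\qquad L(x)=2\iint_{[x,1-x]^2}R^2\,dm\,dm,\qquad \sigma_n=\sqrt{L(1/n)}.$$

The results are as follows in outline. Exact statements are in Section 3, and the first two cases need the end-point condition (3.1).

*Case 1.* If $m$ is finite, $v_n$ converges in law to $qB$ in $L_2(w)$.

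*Case 2.* If $L$ is bounded, $\|v_n\|^2-b_n$ converges in law to $\int(G^2-1)\,dm$.

*Case 3.* If $w\equiv1$, $L$ is unbounded, and $g$ varies regularly with exponent $1$ at the dominant end-point, then $(\|v_n\|^2-b_n)/\sigma_n$ is asymptotically standard normal.

*Case 4.* If $w\equiv1$, $F$ has finite variance, $g$ varies regularly at both end-points with larger exponent in $(1,3/2]$, and a tail balance condition holds, then the extreme observations determine the limit.

### 1.2. Earlier proofs and the present one

Results in Case 1 go back to Mason (1984). For recent work on convergence in $L_p$, see del Barrio *et al.* (2025) and Beare and Kaji (2025). De Wet and Venter (1972) treated normal samples, which belong to Case 2, and McLaren and Lockhart (1987) treated several instances of Case 3.

There are two established general methods. DGU reduce $\|v_n\|^2$ to a quadratic form in exponential variables and give a separate argument for each case. These involve the central limit theorem in Hilbert space, a spectral truncation and, in Case 3, decoupling, the principle of conditioning and the asymptotics of a fourfold integral.

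The other method replaces $v_n$ by a Gaussian process. It starts from the weighted approximations of Csörgő *et al.* (1986), which were derived from the Komlós–Major–Tusnády theorem. It was used by del Barrio *et al.* (1999) for normal samples and by Csörgő (2002) for weighted statistics; DGU point out that the hypotheses of the latter are stronger than theirs by logarithmic factors. The work closest to ours is Samworth and Johnson (2005), who use this method in all four regimes for $w\equiv1$, without identifying the limit in the third.

We also compare $v_n$ with a Gaussian process. The simplification is that an integral needs no uniform approximation: it is enough to bound the mean square error at each fixed $t$. Such a bound comes from computing the mean and variance of one explicit stopping time. It loses no logarithms and covers both ends of $(0,1)$ at once.

The ingredients are classical. We use the representation of Rényi (1953), the transformation of Doob (1949), and the Brownian drawdown studied by Taylor (1975), which is the Azéma–Yor (1979) embedding of the exponential law. Skorokhod embedding was applied to uniform samples by Brillinger (1969) and to weighted approximations by Mason (1991). For related martingale embeddings, see Einmahl and Mason (1992) and Haeusler and Mason (1999). Our linearization follows Csörgő and Révész (1978) and DGU, and the separation of the extremes in Case 4 follows DGU.

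Section 2 proves the comparison, Section 3 deduces the limit laws, and Section 4 treats tests of fit. No result of DGU is used.

## 2. Reduction of the quantile process to a fixed Brownian bridge

Let $n\ge4$. Constants $C$ and $C_K$ may change from line to line, but do not depend on $n$ or $t$.

We recall two representations. Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables with partial sums $S_k$. Then each of the vectors
$$\Big(1-\exp\Big(-\sum_{j\le k}\frac{\xi_j}{n-j+1}\Big)\Big)_{k\le n},\qquad \Big(\frac{S_k}{S_{n+1}}\Big)_{k\le n} \tag{2.1}$$
has the law of the order statistics of $n$ independent uniform variables. The first representation is Rényi's.

Let $W$ be a standard Brownian motion. We take $B(t)=(1-t)W(t/(1-t))$, which is a Brownian bridge.

**Lemma 2.1.** *Let $M(s)=\max_{u\le s}W(u)$ and $T=\inf\{s:M(s)-W(s)=1\}$. Then $\xi=M(T)=W(T)+1$ is standard exponential, $\mathrm ET=1$ and $\mathrm ET^2<\infty$.*

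*Proof.* If $W(j+1)-W(j)\le-1$ then $T\le j+1$, so $T$ has geometrically decreasing tails. Wald's identities give $\mathrm E\xi=1$ and $\operatorname{var}\xi=\mathrm ET$. The event $\{\xi\ge x\}$ says that $W$ reaches $x$ by time $T$, and $M-W$ vanishes when $W$ first reaches $x$. By the strong Markov property, $\Pr(\xi\ge x+y)=\Pr(\xi\ge x)\Pr(\xi\ge y)$ for $x,y\ge0$. So $\xi$ is exponential with mean one, and $\mathrm ET=1$. □

We now construct the sample. Put $a_j=\sqrt n/(n-j+1)$ and $\tau_0=0$. For $1\le j\le n$, let $\tau_j$ be the first time after $\tau_{j-1}$ at which $W$ is $a_j$ below its maximum since $\tau_{j-1}$. By scaling and the strong Markov property,
$$W(\tau_k)=\sum_{j\le k}a_j(\xi_j-1),\qquad \tau_k=\sum_{j\le k}a_j^2T_j, \tag{2.2}$$
where the $(\xi_j,T_j)$ are independent copies of $(\xi,T)$. Set
$$Y_k=n^{-1/2}\sum_{j\le k}a_j\xi_j,\qquad U_k=1-e^{-Y_k}.$$
Only the law of $v_n$ for each $n$ matters. By (2.1) we may therefore take $F_n^{-1}(t)=Q(U_{\lceil nt\rceil})$.

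For $t\in I_n$ we abbreviate
$$k=\lceil nt\rceil,\quad s=\frac t{1-t},\quad y=-\log(1-t),\quad N=n\rho(t),\quad Z=\sqrt{n/s}\,(Y_k-y).$$
Note that $N\ge1/2$ and $G(t)=W(s)/\sqrt s$.

**Lemma 2.2.** *For $t\in I_n$, $\ \mathrm E(Z-G(t))^2\le CN^{-1/2}$ and $\mathrm EZ^4\le C$.*

*Proof.* If $\phi\ge0$ is non-decreasing, the Riemann sum $n^{-1}\sum_{j\le k}\phi((j-1)/n)$ differs from $\int_0^t\phi$ by at most $\phi(t)/n$, and each of its terms is at most $\phi(t)/n$. Taking $\phi(u)=(1-u)^{-1}$ and $\phi(u)=(1-u)^{-2}$ gives
$$\Big|\sum_{j\le k}a_j-\sqrt n\,y\Big|\le\sqrt{\frac sN},\qquad \Big|\sum_{j\le k}a_j^2-s\Big|\le\frac sN,\qquad \max_{j\le k}a_j^2\le\frac sN.$$
By (2.2), the first inequality says that $|Z-W(\tau_k)/\sqrt s|\le N^{-1/2}$. The other two give
$$|\mathrm E\tau_k-s|\le s/N,\qquad \sum_{j\le k}a_j^2\le3s,\qquad \operatorname{var}\tau_k=\operatorname{var}T\sum_{j\le k}a_j^4\le Cs^2/N.$$
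Hence, by the Itô isometry for the integrand $1_{[0,\tau_k]}-1_{[0,s]}$,
$$\mathrm E\big(W(\tau_k)-W(s)\big)^2=\mathrm E|\tau_k-s|\le CsN^{-1/2}.$$
This proves the first claim. The second follows from $\mathrm EW(\tau_k)^4\le9(\sum_{j\le k}a_j^2)^2\le81s^2$, which holds by (2.2) because $\mathrm E(\xi-1)^4=9$. □

To pass from exponential samples to general ones we need a crude bound on the position of $U_k$.

**Lemma 2.3.** *The variables $D_n=\sup_{t\in I_n}|\Lambda(U_{\lceil nt\rceil})-\Lambda(t)|$ are bounded in probability.*

*Proof.* In the second representation in (2.1), $\Lambda(U_k)$ becomes $\log(S_k/(S_{n+1}-S_k))$. For $t\in I_n$, both $k/(nt)$ and $(n+1-k)/(n(1-t))$ lie in $[1,2]$. So, in that representation,
$$D_n\le\log2+\max_{k\le n}\Big|\log\frac{S_k}k\Big|+\max_{k\le n}\Big|\log\frac{S_{n+1}-S_k}{n+1-k}\Big|.$$
The two maxima have the same law, and the first is almost surely bounded in $n$ by the strong law of large numbers. □

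Here is the basic estimate. Write $V_n=v_n/(q\sqrt\rho)$.

**Proposition 2.4.** *For every $K>0$ and $t\in I_n$,*
$$\mathrm E\big[(V_n(t)-G(t))^2;\ D_n\le K\big]\le C_K\,(n\rho(t))^{-1/2}. \tag{2.3}$$

*Proof.* Condition (1.1) reads $|(\log q)'|\le r\Lambda'$, so
$$q(u)\le q(t)\,e^{r|\Lambda(u)-\Lambda(t)|},\qquad 0<t,u<1. \tag{2.4}$$
Let $H(x)=Q(1-e^{-x})$, so that $v_n(t)=\sqrt n(H(Y_k)-H(y))$. With $u=1-e^{-x}$ we have
$$H'(x)=(1-u)q(u),\qquad |H''(x)|=(1-u)\,|(1-u)q'(u)-q(u)|\le(r+1)\,q(u)e^{-\Lambda(u)}.$$
If $D_n\le K$ and $x$ lies between $y$ and $Y_k$, then $|\Lambda(u)-\Lambda(t)|\le K$, so $|H''(x)|\le C_Kq(t)/s$ by (2.4). Since $Y_k-y=\sqrt{s/n}\,Z$ and $(1-t)\sqrt s=\sqrt{\rho(t)}$, Taylor's formula gives
$$|V_n(t)-Z|\le C_KZ^2/\sqrt N\qquad\text{on }\{D_n\le K\}.$$
Now apply Lemma 2.2. □

It remains to integrate (2.3) and to add the two intervals outside $I_n$. Let $B_n=qB\,1_{I_n}$, and put
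$$\omega(x)=q(x)\Big(\int_0^xw\Big)^{1/2}+q(1-x)\Big(\int_{1-x}^1w\Big)^{1/2},$$
$$\delta_n=\int_{I_n}(n\rho)^{-1/4}\,dm,\qquad e_n=n\Big(\int_0^{2/n}\omega(x)\,dx\Big)^2.$$

**Proposition 2.5.** *If $e_n$ is finite, then*
$$\|v_n-B_n\|^2+\big|\,\|v_n\|^2-\|B_n\|^2\big|=O_P(\delta_n+e_n).$$

*Proof.* By Lemma 2.3 it suffices to work on $\{D_n\le K\}$ with $K$ fixed. The contribution of $I_n$ is at most
$$\int_{I_n}\big((V_n-G)^2+|V_n^2-G^2|\big)\,dm\le2\int_{I_n}\big((V_n-G)^2+|G|\,|V_n-G|\big)\,dm.$$
By (2.3) and the Cauchy–Schwarz inequality, its expectation over $\{D_n\le K\}$ is at most $C_K\delta_n$.

On $\{D_n\le K\}$ we also have $|\Lambda(U_1)-\Lambda(1/n)|\le K$, and in particular $U_1\le C_K/n$. Two applications of (2.4) give
$$|Q(U_1)-Q(1/n)|\le C_K\frac{q(1/n)}n\le C_K\int_{1/n}^{2/n}q.$$
For $t<1/n$ it follows that
$$|v_n(t)|=\sqrt n\,|Q(U_1)-Q(t)|\le C_K\sqrt n\int_0^{2/n}1_{(0,x)}(t)\,q(x)\,dx.$$
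By Minkowski's integral inequality, $\|v_n1_{(0,1/n)}\|\le C_K\sqrt{e_n}$. Thus $\int_0^{1/n}v_n^2w=O_P(e_n)$. This conclusion depends only on the law of the sample. Applied to the negated observations and the weight $w(1-t)$, it gives $\int_{1-1/n}^1v_n^2w=O_P(e_n)$. □

## 3. Limit laws for the weighted $L_2$ norm of the quantile process

A positive function $\phi$ is regularly varying at $0$ with exponent $\beta$ if $\phi(xy)/\phi(x)\to y^\beta$ as $x\downarrow0$, for each $y>0$. Regular variation at $1$ refers to $\phi(1-x)$. We use two standard facts about such a function, assumed continuous on $(0,1/2]$ (Bingham *et al.* 1987, Theorems 1.5.11 and 1.5.6).

* *Karamata's theorem.* As $x\downarrow0$, $x\phi(x)/|\beta+1|$ is asymptotic to $\int_0^x\phi$ if $\beta>-1$, and to $\int_x^{1/2}\phi$ if $\beta<-1$.
* *Potter's bound.* For each $\varepsilon>0$, $\phi(xy)/\phi(x)\le2\max(y^{\beta-\varepsilon},y^{\beta+\varepsilon})$ whenever $x$ and $xy$ are small enough.

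### 3.1. Chi-square and normal limits

The end-point condition is
$$xq^2(x)\int_0^xw\to0\quad\text{and}\quad xq^2(1-x)\int_{1-x}^1w\to0\qquad\text{as }x\downarrow0. \tag{3.1}$$

**Theorem 3.1** (DGU, Theorem 4.6). *Assume (1.1).*

(i) *If (3.1) holds and $\int_0^1\rho q^2w<\infty$, then $v_n\to_d qB$ in $L_2(w)$. In particular,*
$$\|v_n\|^2\to_d\int_0^1\frac{B^2(t)}{g^2(t)}\,w(t)\,dt.$$

(ii) *If (3.1) holds and*
$$\int_0^1\!\!\int_0^1\frac{(t\wedge u-tu)^2}{g^2(t)g^2(u)}\,w(t)w(u)\,dt\,du=\iint R^2\,dm\,dm<\infty,$$
*then*
$$\|v_n\|^2-b_n\to_d\Gamma:=\int_0^1\frac{B^2(t)-\mathrm EB^2(t)}{g^2(t)}\,w(t)\,dt,$$
*where $\Gamma$ is the mean square limit of the integrals over $I_n$.*

(iii) *Let $w\equiv1$. Suppose that $g$ is regularly varying at $0$ with exponent $1$ and that $g(x)/g(1-x)$ has a finite limit as $x\downarrow0$, or that the same holds with the end-points exchanged. If $L(x)\to\infty$ as $x\downarrow0$, then*
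$$\frac{\|v_n\|^2-b_n}{\sqrt{L(1/n)}}\to_d\mathcal N(0,1).$$

*Proof.* Put $\Gamma_n=\|B_n\|^2-b_n=\int_{I_n}(G^2-1)\,dm$. Since $\operatorname{cov}(G^2(t),G^2(u))=2R^2(t,u)$, every Borel set $A\subset I_n$ satisfies
$$\mathrm E\Big(\int_A(G^2-1)\,dm\Big)^2=2\iint_{A\times A}R^2\,dm\,dm. \tag{3.2}$$
We shall also use that $\rho\ge e^{-|\Lambda|}/4$, and that $|\Lambda|\le\log n$ on $I_n$.

*Parts* (i) *and* (ii). As $R\le1$, we have $\iint R^2\,dm\,dm<\infty$ in both parts. For $j\in\mathbb Z$ let $m_j=m\{j\le\Lambda<j+1\}$. By (1.2), $\sum_jm_j^2\le e\iint R^2\,dm\,dm$, so $m_j\to0$ as $|j|\to\infty$. Hence
$$\delta_n\le C\sum_{|j|\le1+\log n}\big(e^{|j|}/n\big)^{1/4}m_j\to0,$$
because the coefficients have bounded sum and each tends to zero. Condition (3.1) says that $\omega(x)=o(x^{-1/2})$, so $e_n\to0$ as well. By Proposition 2.5,
$$\|v_n-B_n\|\to0\quad\text{and}\quad\|v_n\|^2-b_n-\Gamma_n\to0\qquad\text{in probability}. \tag{3.3}$$
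In (i), $\mathrm E\|qB\|^2<\infty$, so $B_n\to qB$ in $L_2(w)$ almost surely. In (ii), the sequence $\Gamma_n$ is Cauchy in mean square by (3.2). Both parts now follow from (3.3).

*Part* (iii). Negating the observations if necessary, we may assume the first alternative. Then $q(1-x)\le Cq(x)$ for $x\le1/2$. The function $\ell=(\rho q)^2$ is regularly varying at $0$ with exponent $0$, and $dm=\ell\,d\Lambda$. Let $\ell_n=\max_{I_n}\ell$. We first show that
$$\ell_n=o(\sigma_n). \tag{3.4}$$
Substitute $t=xa$ and $u=xb$ in the integral defining $L(x)$. Since $R^2(xa,xb)\to(a\wedge b)/(a\vee b)$, Fatou's lemma gives
$$\liminf_{x\downarrow0}\frac{L(x)}{\ell^2(x)}\ge2\int_1^\infty\!\!\int_1^\infty\frac{a\wedge b}{a\vee b}\,\frac{da\,db}{ab}=\infty.$$
So for each $\varepsilon>0$ there is $x_0>0$ such that $\ell(x)\le\varepsilon\sqrt{L(x)}\le\varepsilon\sigma_n$ for $1/n\le x\le x_0$. Moreover, $\ell$ is bounded on $[x_0,1/2]$, $\sigma_n\to\infty$, and $\ell(1-x)\le C\ell(x)$ for $x\le1/2$. This proves (3.4).

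Both error terms are $O(\ell_n)$. First,
$$\delta_n\le\ell_n\int_{-\log n}^{\log n}\big(4e^{|x|}/n\big)^{1/4}dx\le C\ell_n.$$
Second, $\omega(x)\le C\sqrt x\,q(x)$, and this function has exponent $-1/2$. By Karamata's theorem, $e_n\le Cn^{-2}q^2(2/n)\le C\ell_n$. Proposition 2.5 and (3.4) give
$$\|v_n-B_n\|^2=o_P(\sigma_n),\qquad \|v_n\|^2-b_n=\Gamma_n+o_P(\sigma_n). \tag{3.5}$$

Finally, let $\lambda_{n,j}\ge0$ be the eigenvalues of the kernel $R$ on $L_2(I_n,m)$. Expanding $G$ in the eigenfunctions gives $\Gamma_n=_d\sum_j\lambda_{n,j}(\zeta_j^2-1)$, with independent standard normal $\zeta_j$. By (3.2), $2\sum_j\lambda_{n,j}^2=\sigma_n^2$. An eigenfunction with non-zero eigenvalue is continuous. Evaluating its equation at a point of maximal modulus, we find
$$\lambda_{n,j}\le\max_{t\in I_n}\int_{I_n}R(t,u)\,m(du)\le\ell_n\int_{\mathbb R}e^{-|x|/2}dx=4\ell_n. \tag{3.6}$$
Since $\log\mathrm Ee^{ix(\zeta_1^2-1)}=-x^2+O(|x|^3)$, we obtain for each fixed $x$
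$$\mathrm Ee^{ix\Gamma_n/\sigma_n}=\exp\big(-x^2/2+O(\ell_n/\sigma_n)\big)\to e^{-x^2/2}.$$
Together with (3.5), this proves (iii). □

**Remark 3.1.** Conditions (1.1) and (3.1) are (2.7) and (2.24) of DGU. In parts (i) and (ii) they further assume that $w$ is bounded and that their tail conditions (2.22) and (2.23) hold. In part (ii) they also assume their (2.10). None of these further assumptions was needed above. Part (i) can equally be written $v_n\sqrt w\to_d qB\sqrt w$ in $L_2(0,1)$.

### 3.2. Limits determined by the extremes

**Theorem 3.2** (DGU, Theorem 4.7). *Assume (1.1) and let $w\equiv1$. Suppose that $g$ is regularly varying at $0$ and at $1$, that the larger of the two exponents is $\gamma\in(1,3/2]$, and that $|Q(x)/Q(1-x)|\to c\in[0,\infty]$ as $x\downarrow0$. If $\gamma=3/2$, suppose also that $\int_0^1Q^2<\infty$. Put $\alpha=1-\gamma$ and $\theta=c^2/(1+c^2)$, with $\theta=1$ if $c=\infty$. Then*
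$$\frac{\|v_n\|^2-c_n}{b_n}\to_d\frac2{|\alpha|}\big(\theta J+(1-\theta)J'\big),$$
*where $J'$ is an independent copy of $J$. For $\gamma<3/2$,*
$$c_n=0,\qquad J=\int_0^\infty\big(S_{\lceil y\rceil}^\alpha-y^\alpha\big)^2dy,$$
*and for $\gamma=3/2$,*
$$c_n=n\int_{(0,1)\setminus I_n}Q^2,\qquad J=\frac1{S_1}-\frac4{\sqrt{S_1}}+\int_1^\infty\big(S_{\lceil y\rceil}^{-1/2}-y^{-1/2}\big)^2dy.$$

**Remark 3.2.** The factor $n$ in $c_n$ is missing from the printed statement in DGU; it comes from the factor $\sqrt n$ in $v_n$. The variable $J$ is finite because, by the law of the iterated logarithm, its integrand is almost surely $O(y^{2\alpha-1}\log\log y)$ at infinity.

*Proof of Theorem 3.2.* Let $\kappa(x)=(Q^2(x)+Q^2(1-x))^{1/2}$. If the exponent at $0$ is $\gamma$, Karamata's theorem gives $-Q(x)\sim xq(x)/|\alpha|$, and similarly at $1$. At an end-point with smaller exponent, $q$ and hence $Q$ are negligible in comparison with their values at the other end. Therefore $x^2(q^2(x)+q^2(1-x))\sim\alpha^2\kappa^2(x)$, and $\kappa$ is regularly varying with exponent $\alpha$. By Karamata's theorem again,
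$$m([x,1-x])\sim|\alpha|\,\kappa^2(x)/2. \tag{3.7}$$

Fix an integer $k\ge1$. By (2.3), $\mathrm E[V_n^2(t);D_n\le K]\le C_K$ on $I_n$. Markov's inequality and (3.7) give
$$\limsup_n\Pr\Big(\int_{k/n}^{1-k/n}v_n^2>\varepsilon b_n\Big)\le\sup_n\Pr(D_n>K)+\frac{C_Kk^{2\alpha}}\varepsilon. \tag{3.8}$$
As $K$ is arbitrary, the left side tends to zero when $k\to\infty$, for every $\varepsilon>0$.

For the lower end, set $\phi_n(y)=-Q(y/n)/\kappa(1/n)$. Then
$$\frac1{\kappa^2(1/n)}\int_0^{k/n}v_n^2=\int_0^k\big(\phi_n(nU_{\lceil y\rceil})-\phi_n(y)\big)^2dy. \tag{3.9}$$
The monotone functions $\phi_n(y)$ converge to $\sqrt\theta\,y^\alpha$ pointwise, hence locally uniformly on $(0,\infty)$. By Potter's bound for $\kappa$, they also converge in $L_1(0,k)$, and in $L_2(0,k)$ if $\gamma<3/2$. The upper end has the same form, with $Q(1-y/n)$, $n(1-U_{n+1-j})$ and $1-\theta$ in place of $-Q(y/n)$, $nU_j$ and $\theta$.

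By the second representation in (2.1), the vectors $(nU_j)_{j\le k}$ and $(n(1-U_{n+1-j}))_{j\le k}$ converge jointly in law to two independent copies of $(S_j)_{j\le k}$. Let $J_k$ be $J$ with the upper limit of integration replaced by $k$. If $\gamma<3/2$, it follows that (3.9) and its counterpart at $1$ converge jointly to $\theta J_k$ and $(1-\theta)J_k'$.

If $\gamma=3/2$, subtracting $c_n$ removes $\int_0^1\phi_n^2$ from (3.9), and the corresponding term at the upper end. What remains of the integral over $0<y<1$ is
$$\phi_n^2(nU_1)-2\phi_n(nU_1)\int_0^1\phi_n\ \to_d\ \theta\big(1/S_1-4/\sqrt{S_1}\big),$$
so the same joint convergence holds after centring.

By (3.7), $\kappa^2(1/n)/b_n\to2/|\alpha|$. Since $J_k\to J$ almost surely, and (3.8) controls the omitted part, the theorem follows on letting $k\to\infty$. □

## 4. Null distributions of weighted Wasserstein statistics

Normalize $w$, and the location and scale of $F$, so that $1$ and $Q$ are orthonormal in $L_2(w)$. The Wasserstein statistic for testing fit to the location–scale family of $F$ is
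$$\mathcal R_n=1-\frac{\langle F_n^{-1},Q\rangle^2}{\hat s_n^2},\qquad \hat s_n^2=\|F_n^{-1}\|^2-\langle F_n^{-1},1\rangle^2.$$
Its law is the same under every member of the family.

**Theorem 4.1** (DGU, Theorems 5.1–5.3). *Assume (1.1) and the above normalization. Under the hypotheses of parts* (i), (ii) *and* (iii) *of Theorem 3.1, respectively,*
$$n\mathcal R_n\to_d\|qB\|^2-\langle qB,1\rangle^2-\langle qB,Q\rangle^2,$$
$$n\mathcal R_n-b_n\to_d\Gamma-\langle qB,1\rangle^2-\langle qB,Q\rangle^2,$$
$$(n\mathcal R_n-b_n)/\sigma_n\to_d\mathcal N(0,1).$$
*In the second line, $\langle qB,h\rangle$ denotes the mean square limit of $\langle B_n,h\rangle$.*

*Proof.* Substituting $F_n^{-1}=Q+v_n/\sqrt n$ gives
$$n\hat s_n^2\mathcal R_n=\|v_n\|^2-\langle v_n,1\rangle^2-\langle v_n,Q\rangle^2,\qquad |\hat s_n^2-1|\le\frac{2\|v_n\|}{\sqrt n}+\frac{\|v_n\|^2}n. \tag{4.1}$$
In (i) and (ii) the $m_j$ are bounded, so $b_n=O(\log n)$. In (iii), $\sigma_n/\sqrt2\le b_n\le2\ell_n\log n=O(n^{1/4})$ by Potter's bound. Theorem 3.1 therefore gives $\|v_n\|^2=O_P(n^{1/4})$ in all cases. By (4.1), $n\mathcal R_n-n\hat s_n^2\mathcal R_n=O_P(n^{-1/8})$, so only the inner products remain to be treated.

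For $\|h\|=1$, the function $\tilde h=h/(q\sqrt\rho)$ has norm one in $L_2(m)$, and $\langle B_n,h\rangle=\int_{I_n}G\tilde h\,dm$. For Borel sets $A\subset I_n$,
$$\mathrm E\Big(\int_AG\tilde h\,dm\Big)^2=\iint_{A\times A}R(t,u)\tilde h(t)\tilde h(u)\,m(dt)\,m(du)\le\Big(\iint_{A\times A}R^2\,dm\,dm\Big)^{1/2}.$$
In (i) and (ii), this shows that $\langle B_n,h\rangle$ is Cauchy in mean square. By (3.3), the variables $\langle v_n,1\rangle$, $\langle v_n,Q\rangle$ and $\|v_n\|^2-b_n$ all converge in probability, hence jointly. This gives the first two limits.

In (iii), (3.6) gives $\mathrm E\langle B_n,h\rangle^2\le4\ell_n$. Hence $\langle v_n,h\rangle^2=o_P(\sigma_n)$ by (3.4) and (3.5), and the third limit follows from Theorem 3.1(iii). □
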